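\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\bq}{\bm q}
\newcommand{\bu}{\bm u}
\newcommand{\bw}{\bm w}
\newcommand{\bg}{\bm g}
\newcommand{\be}{\bm e}
\newcommand{\bJ}{\bm J}
\newcommand{\bV}{\bm V}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bzeta}{\bm\zeta}
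\newcommand{\bsig}{\bm\sigma}
\newcommand{\cE}{\mathcal E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\Bin}{Bin}

\title{Global Price Optimization with Decision-dependent Uncertainty:\\ A Dithering Method with an Optimal Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who sets prices also sets the distribution of demand, and many costs are paid on the demand that is realized. The resulting problem is non-convex even when the cost is convex. General methods either stop at a stationary point or replace demand by its mean, which can lose profit of order $\sum_i\sqrt{\lambda_i}$, where $\lambda_i$ is the expected demand for product $i$. We determine how close to the global optimum one can get in polynomial time, for logit buyers and an arbitrary convex cost with bounded marginal costs. We show that adding triangular noise of at most one unit to each demand, together with a penalty on products that hardly sell, makes the problem jointly convex in expected sales and all other decisions. A projected stochastic gradient method then finds a solution whose loss is $O(\sum_i 1/\sqrt{1+\lambda_i})$. For $m$ buyers and $n$ products with comparable shares, the loss drops from order $\sqrt{nm}$ to order $\sqrt{n^3/m}$. We prove that this order cannot be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$. When prices are the only decisions, every stationary point of the original problem is globally optimal once $m$ exceeds a constant times $n^3$, and the order $n^3$ is sharp. The method extends to personalized prices and to multi-period inventory control.
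\end{abstract}

\section{Introduction}
Prices are the main tool with which a seller matches demand to supply. Overtime, shortage and fulfillment costs depend on the demand that actually arrives. A good price vector must therefore account for the whole distribution of demand, and this distribution moves with the prices.

\citet{HT23} formulated this task as a stochastic problem with decision-dependent uncertainty. In their main application, $m$ buyers choose among $n$ products according to a logit model, and the seller pays a nonlinear cost on the resulting multinomial demand. They proposed a stochastic gradient method that seeks a stationary point, and they named the search for a global optimum as the first open direction. Later methods for the general problem also aim at stationary points (Section~\ref{sec:methods}).

The difficulty remains when the cost is convex, for example when it is the value of a linear program. Expected logit revenue is concave in the market shares, but the expectation of a convex cost need not be convex in them. To our knowledge, the only global guarantee available for general convex costs comes from the \emph{fluid approximation}, which replaces demand by its mean. Its loss grows with the size of the market.

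We determine the best accuracy that a polynomial-time method can guarantee. Our method adds independent triangular noise on $[-1,1]$, called \emph{dither}, to each coordinate of a sampled demand vector before evaluating the cost. The noise is used only in the computation; buyers see ordinary prices. Suppose for the moment that there is one price vector and that each product has a share of order $1/n$. Our results are then as follows, with constants that depend on neither $n$ nor $m$.
\begin{itemize}
\item With an explicit penalty on products that hardly sell, the dithered problem is convex. Its solution is within $O(\sqrt{n^3/m})$ of the global optimum (Theorems~\ref{thm:convex} and~\ref{thm:alg}). The fluid approximation can lose order $\sqrt{nm}$, which is larger by the factor $m/n$.
\item If prices are the only decisions and $m\ge Cn^3$, the original problem is itself convex in the market shares. Every stationary point is then globally optimal (Theorem~\ref{thm:exact}).
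\item Both results are tight. An error of $c_0\sqrt{n^3/m}$ is NP-hard to achieve, and there are instances with $m=\Theta(n^3)$ that have non-global local optima (Theorem~\ref{thm:hard}).
\end{itemize}
These results also locate the source of the hardness. Beyond a constant level of demand, the curvature of the revenue absorbs the non-convexity caused by random fluctuation. What remains is caused by the fact that demand comes in whole units.

\paragraph{Notation}
Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $[n]:=\{1,\dots,n\}$ and $t_+:=\max\{t,0\}$. We write $\be_1,\dots,\be_n$ for the unit vectors of $\R^n$ and put $\be_0:=\bm 0$. The forward difference is $\Delta_i\phi(\bz):=\phi(\bz+\be_i)-\phi(\bz)$. Sums over $b\ne b'$ run over ordered pairs. All proofs are in Appendix~\ref{app}.

\section{Related Works}

\subsection{Price Optimization Problems with Stochastic Demand}
With linear costs, logit profit is not concave in prices \citep{HM96}, but it is concave in market shares \citep{DKT09,LH11}. We use the same change of variables. \citet{ZHT26} prove NP-hardness when different logit segments share one price vector from a grid. Their costs are linear, and the hardness comes from the mixture. Our hard instances have identical buyers, continuous prices and concave revenue.

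In joint pricing and inventory control, concavity is usually obtained from assumptions on how demand moves with price \citep{FH99,FS18}. Demand that counts individual buyers behaves differently; \citet{SS20} analyze the single-product Poisson case. For matching platforms, \citet{HAK24} give an approximation algorithm based on min-cost flow. We need no structure in the cost beyond convexity and bounded marginal costs.

\subsection{Optimization Methods for Stochastic Problems with Decision-dependent Uncertainty}\label{sec:methods}

\paragraph{Gradient and zeroth-order methods.}
Recent work gives convergence rates to stationary points under weak assumptions \citep{HT25,HHST26,LWYL26}. These rates do not bound the lost profit. \citet{MPZ21} give conditions under which the objective is convex, but they require a smooth and strongly convex loss.

\paragraph{Fluid approximation.}
Replacing demand by its mean is classical in revenue management \citep{GvR97}, and it is one of the baselines of \citet{HT23}. By Jensen's inequality, its loss in our setting is $O(\sum_i\sqrt{\lambda_i})$. The following example shows that this order is attained.

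\begin{example}\label{ex:fluid}
Let each of $m=2nN$ buyers choose product $i$ with probability $e^{3-x_i}/(n+\sum_je^{3-x_j})$, where $\bx\in[2,4]^n$. Let the cost of demand $\bxi$ be $4\sum_i(\xi_i-N)_+$. When every expected demand equals $N$, each marginal revenue is $1\in(0,4)$, so this point is the fluid optimum. Now lower all expected demands together by up to $\sqrt N/5$. As $N\to\infty$, each marginal revenue stays at $1+o(1)$. Each marginal expected cost, $4\Pr(\Bin(m-1,\lambda_i/m)\ge N)$, stays above $3/2$ by the central limit theorem. The fluid prices therefore lose at least $(1/10-o(1))\,n\sqrt N$.
\end{example}

\paragraph{Convexity through a change of distribution.}
The expectation of a function of multinomial demand is a Bernstein polynomial on a simplex, and such polynomials do not preserve convexity in general \citep{CD84}. \citet{DRY11} obtain concavity for sums of matroid rank functions by changing the rounding distribution. Closest in spirit to our work are the convex approximations of integer recourse models, which perturb the distribution and bound the error by the total variation of its density \citep{KSV06,RVK16}. There the recourse variables are integer and the distribution does not depend on the decisions. Here the demand is integer and its distribution is what we optimize. Triangular dither itself comes from the theory of quantization \citep{WLVW00}.

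\section{Optimization Problem}

\subsection{Problem Definition}
There are $n$ products and $m$ buyers, who are divided into $S$ segments. Segment $s$ has $m_s\ge1$ buyers and is offered its own price vector $\bx_s\in[x_{\min},x_{\max}]^n$, where $x_{\min}<x_{\max}$. Buyers choose independently. A buyer in segment $s$ picks product $i\in[n]$ with probability
\[
p_{si}=\frac{e^{\gamma_{si}(\alpha_{si}-x_{si})}}{a_s+\sum_{j=1}^ne^{\gamma_{sj}(\alpha_{sj}-x_{sj})}},\qquad a_s>0,\ \gamma_{si}>0,
\]
and buys nothing with probability $p_{s0}:=1-\sum_{i=1}^np_{si}$. Let $I_b\in\{0,\dots,n\}$ be the choice of buyer $b$. The demand vector is $\bxi:=\sum_b\be_{I_b}$, and its mean is $(\lambda_1,\dots,\lambda_n)$.

The seller also chooses $\by$, such as stock levels or capacities, from a compact convex set $\cY\subset\R^d$. We allow $d=0$. The problem is
\[
\mathrm{(P)}\qquad \min_{\by\in\cY,\ \bx\in[x_{\min},x_{\max}]^{S\times n}}\quad \E[c(\by,\bxi)]-\sum_{s=1}^S\sum_{i=1}^nm_sp_{si}x_{si}.
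\]
The case $S=1$, $d=0$ is the multiproduct pricing model of \citet{HT23}. The case $S=m$ is personalized pricing.

\subsection{Assumptions}
\begin{assumption}\label{as:cost}
The cost $c:\R^d\times\R^n\to\R$ is convex. For each $i\in[n]$, all slopes $(c(\by,\bz+t\be_i)-c(\by,\bz))/t$ with $t\ne0$ lie in one interval of length $K>0$.
\end{assumption}

Thus $K$ bounds how much the marginal cost of a product can vary. The cost need not be smooth, monotone or separable. We put $\gamma:=\max_{s,i}\gamma_{si}$, and we fix $\rho>0$ such that $p_{s0}>\rho$ for all $s$ and all feasible prices. Such a $\rho$ exists because prices are bounded below. The constants in our error bounds depend only on $K$, $\gamma$ and $\rho$.

\paragraph{Remark.}
Assumption~\ref{as:cost} excludes economies of scale, which appear in the experiments of \citet{HT23}. We also do not cover different segments that are forced to share one price vector.

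\subsection{Application Examples}
\subsubsection{Multiproduct Pricing with Increasing Marginal Costs}
Let $c(\bz)=\sum_ic_i(z_i)$, where each $c_i$ is piecewise linear with rates $\eta_i^1\le\eta_i^2\le\eta_i^3$. Then Assumption~\ref{as:cost} holds for any positive $K\ge\max_i(\eta_i^3-\eta_i^1)$. One may add overtime charges $(\sum_iW_{ji}z_i-C_j)_+$ for shared resources $j$, which increases $K$ by at most $\max_i\sum_j|W_{ji}|$.

\subsubsection{Pricing with Capacity Planning and Fulfillment}
The seller buys resources $\by\ge\bm0$ at unit costs $\bm k$. After seeing the demand, the seller runs activities $\bu$ at unit costs $\bm k'\ge\bm0$. These activities consume $W\bu$ and deliver $W'\bu$. With shortage and surplus penalties $h_i^+,h_i^->0$, the cost is
\[
c(\by,\bz)=\bm k^\top\by+\min_{\bu\ge\bm0,\ W\bu\le\by}\Big\{\bm k'^\top\bu+\sum_i\big[h_i^+(z_i-(W'\bu)_i)_++h_i^-((W'\bu)_i-z_i)_+\big]\Big\}.
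\]
This covers newsvendor networks, assemble-to-order systems and shipping from several warehouses.

\begin{proposition}\label{prop:lp}
This cost extends to a Lipschitz function on $\R^d\times\R^n$ that satisfies Assumption~\ref{as:cost} with $K=\max_i(h_i^++h_i^-)$.
\end{proposition}

\section{Proposed Method}

\subsection{Preliminaries}
We replace prices by the expected sales $q_{si}:=m_sp_{si}$, so that $\lambda_i=\sum_sq_{si}$. With $q_{s0}:=m_s-\sum_iq_{si}$, the prices are recovered by
\begin{equation}\label{eq:price}
x_{si}(\bq)=\alpha_{si}-\gamma_{si}^{-1}\log(a_sq_{si}/q_{s0}).
\end{equation}
A price bound is a bound on $q_{si}/q_{s0}$, which is a linear constraint on $\bq$. Hence the feasible $\bq$ form a polytope $\cQ$. It lies in the open convex set $\cO:=\{\bq: q_{si}>0,\ q_{s0}>\rho m_s\text{ for all }s,i\}$. Problem (P) is the minimization over $\cY\times\cQ$ of
\[
F(\by,\bq):=\E[c(\by,\bxi)]-R(\bq),\qquad R(\bq):=\sum_{s,i}q_{si}\,x_{si}(\bq).
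\]

\begin{definition}[Granularity]
We put $\mu_i:=(1+\rho\lambda_i)^{-1/2}$ and $\cE(\bq):=\sum_{i=1}^n\mu_i$.
\end{definition}

\begin{definition}[Dithered cost]
Let $J_1,\dots,J_n$ have density $(1-|t|)_+$ and be independent of each other and of $\bxi$. The dithered cost is $\Phi(\by,\bq):=\E[c(\by,\bxi+\bJ)]$.
\end{definition}

Fix a point $(\by,\bq)\in\R^d\times\cO$ and a direction $(\bw,\bu)$. For a function of $(\by,\bq)$, a double prime denotes the second derivative at $t=0$ along $(\by+t\bw,\bq+t\bu)$. For a buyer $b$ in segment $s$, we write $p_{bi}:=p_{si}$ and $v_{bi}:=u_{si}/m_s$. We put
\[
Q_i:=\sum_s\frac{u_{si}^2}{q_{si}}=\sum_b\frac{v_{bi}^2}{p_{bi}},\qquad Q:=\sum_{i=1}^nQ_i,\qquad D_b:=\sum_{i=1}^nv_{bi}\Delta_i .
\]
Let $\bxi^{-b}$ and $\bxi^{-bb'}$ be the demand without the indicated buyers. An expectation is affine in the choice probabilities of each buyer. Therefore, for every function $\phi$,
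\begin{equation}\label{eq:deriv}
\frac{d}{dt}\E\phi(\bxi)=\sum_b\E D_b\phi(\bxi^{-b}),\qquad
\frac{d^2}{dt^2}\E\phi(\bxi)=\sum_{b\ne b'}\E D_bD_{b'}\phi(\bxi^{-bb'}).
\end{equation}
The next lemma is a quantitative form of the known concavity of logit revenue.

\begin{lemma}\label{lem:rev}
With $u_{s0}:=-\sum_iu_{si}$, we have
$\displaystyle -R''=\sum_{s}\sum_{i=1}^n\frac{q_{si}}{\gamma_{si}}\Big(\frac{u_{si}}{q_{si}}-\frac{u_{s0}}{q_{s0}}\Big)^2\ge\frac Q\gamma$.
\end{lemma}

\subsection{Curvature of the Dithered Cost}
Some smoothing is necessary. For $n=1$ and $c(y,z)=(z-y)_+$, the function $F$ is affine in $y$ between consecutive integers in $[0,m]$, with a slope that depends on $\bq$. It is therefore not convex, however large $m$ is.

Equation~\eqref{eq:deriv} involves differences of the cost, whereas convexity is a property of its derivatives. Triangular dither converts the former into the latter. Identity~\eqref{eq:id1} below is a case of the recurrence for B-splines \citep{dB72}. Identity~\eqref{eq:id2} says that applying the same conversion twice is correct up to a second difference.

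\begin{lemma}\label{lem:dither}
Let $J$ have density $(1-|t|)_+$, let $\theta:=(1-J)/2$, and let $\phi\in C^2(\R)$. Write $\Delta\phi(t):=\phi(t+1)-\phi(t)$, and treat $\theta$ as a constant when applying $\Delta$. Then
\begin{align}
\E[\Delta\phi(J)]&=\E[(1+\theta\Delta)\phi'(J)],\label{eq:id1}\\
\E[\Delta^2\phi(J)]&=\E[(1+\theta\Delta)^2\phi''(J)]-\tfrac1{12}\E[(1-|J|)^2\Delta^2\phi''(J)].\label{eq:id2}
\end{align}
Moreover, if $\phi$ is convex and $\int\phi''\le K$, then the numbers $\E\phi(t+J)-\phi(t)$, $t\in\Z$, are nonnegative and sum to at most $K/6$.
\end{lemma}

The remaining error terms are small because demand is spread over many integers. We call $h:\Z^n\to[0,\infty)$ \emph{$(i,\kappa)$-summable} if $\sum_{t\in\Z}h(\bz+t\be_i)\le\kappa$ for every $\bz\in\Z^n$. Translates of such a function are also $(i,\kappa)$-summable.

\begin{lemma}\label{lem:spread}
Let $h$ be $(i,\kappa)$-summable. Then:
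\begin{enumerate}
\item[(a)] $\E h(\bxi)$ and $\E h(\bxi^{-b})$ are at most $\frac32\kappa\mu_i$, for every buyer $b$;
\item[(b)] $\big|\sum_{b\ne b'}\E D_bD_{b'}h(\bxi^{-bb'})\big|\le3\kappa\mu_iQ/\rho$.
\end{enumerate}
\end{lemma}

The following lemma is the main step.

\begin{lemma}\label{lem:curv}
If $c$ is smooth and satisfies Assumption~\ref{as:cost}, then
$\displaystyle\Phi''\ge-\frac{2K}{\rho}\sum_{i=1}^n\mu_iQ_i$.
\end{lemma}

The bound involves neither $\bw$ nor any smoothness constant of $c$, and it has no factor that grows with the dimension. The proof writes $\Phi''$ as the expected Hessian of $c$ in a random direction, minus two remainders that Lemma~\ref{lem:spread} controls.

\subsection{Convex Surrogate for (P)}
Compare Lemmas~\ref{lem:rev} and~\ref{lem:curv}. The revenue absorbs the negative curvature of product $i$ as soon as
\[
\lambda_i\ge\Lambda:=4\gamma^2K^2/\rho^3 .
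\]
To handle products that sell less, we add the penalty
\begin{equation}\label{eq:psi}
\Psi_i(\bq):=\frac{2K}\rho\Big[\sum_sq_{si}\log\frac{q_{si}}{\max\{\lambda_i,\Lambda\}}+(\Lambda-\lambda_i)_++(2\Lambda-\lambda_i)\log S\Big]_+ .
\end{equation}
Our surrogate objective is
\[
G(\by,\bq):=\Phi(\by,\bq)-R(\bq)+\sum_{i=1}^n\Psi_i(\bq).
\]

\begin{theorem}\label{thm:convex}
Under Assumption~\ref{as:cost}, the function $G$ is convex on $\R^d\times\cO$. On this set,
\[
0\le G(\by,\bq)-F(\by,\bq)\le\err(\bq):=\frac K4\,\cE(\bq)+\frac{2K\Lambda}{\rho}(1+2\log S)\,\big|\{i:\lambda_i<2\Lambda\}\big| .
\]
\end{theorem}

The second term vanishes when every expected demand is at least the constant $2\Lambda$. In all cases, $\err(\bq)\le C(1+\log S)\sum_i(1+\lambda_i)^{-1/2}$, where $C$ depends only on $K$, $\gamma$ and $\rho$. The logit model enters Theorem~\ref{thm:convex} only through the inequality $-R''\ge Q/\gamma$, so the theorem holds for every choice model with this property.

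\subsection{Proposed Algorithm}
Algorithm~\ref{alg} is projected stochastic subgradient descent on $G$. It estimates the gradient in $\bq$ by marginal costs, as suggested by \eqref{eq:deriv}. Estimators of this type were used for overbooking by \citet{KvR04}.

\begin{algorithm}[t]
\caption{Dithered projected stochastic gradient algorithm}\label{alg}
\begin{algorithmic}[1]
\Require $(\by^1,\bq^1)\in\cY\times\cQ$, number of iterations $T$, stepsize $\eta$, one buyer $b_s$ from each segment $s$
\For{$k=1,\dots,T-1$}
\State Sample the choices of all buyers under $\bq^k$, and sample the dither $\bJ$.
\State Let $\bg^y$ be a subgradient of $c(\cdot,\bxi+\bJ)$ at $\by^k$.
\State Let $\bg^0$ be a subgradient of the convex function $\sum_i\Psi_i-R$ at $\bq^k$.
\State $g^q_{si}\gets g^0_{si}+c(\by^k,\bxi^{-b_s}+\bJ+\be_i)-c(\by^k,\bxi^{-b_s}+\bJ)$ for all $s$ and $i$
\State $(\by^{k+1},\bq^{k+1})\gets\mathrm{proj}_{\cY\times\cQ}(\by^k-\eta\bg^y,\ \bq^k-\eta\bg^q)$
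\EndFor
\Ensure the average $(\bar\by,\bar\bq)$ of the $T$ iterates and the prices $\bx(\bar\bq)$ given by \eqref{eq:price}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Suppose that Assumption~\ref{as:cost} holds and that $c$ is $L$-Lipschitz. Let $D$ be the diameter of $\cY\times\cQ$, let $q_{\min}:=\min_{s,i}\rho e^{\gamma_{si}(\alpha_{si}-x_{\max})}/a_s$, and let
\[
\Gamma:=L+\sqrt{Sn}\,\Big(L+|x_{\min}|+|x_{\max}|+\frac1{\rho\min_{s,i}\gamma_{si}}+\frac{2K}\rho\log\frac{S(m+\Lambda)}{q_{\min}}\Big).
\]
With $\eta=D/(\Gamma\sqrt T)$, the output of Algorithm~\ref{alg} satisfies
\[
\E[F(\bar\by,\bar\bq)]\le F(\by^*,\bq^*)+\err(\bq^*)+\frac{\Gamma D}{\sqrt T}
\]
for every global minimizer $(\by^*,\bq^*)$ of \textup{(P)}.
\end{theorem}

The last term is at most $\varepsilon$ after $(\Gamma D/\varepsilon)^2$ iterations. This number is polynomial in $n$, $m$, $1/\varepsilon$ and the magnitudes of the data. The term $\err(\bq^*)$ depends only on the expected demands at the optimum. It does not matter if some feasible prices make demand very small.

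\subsection{Exact Convexity in Large Markets}
When prices are the only decisions, the same quantity $\cE$ tells us when dither is unnecessary. We call a feasible price vector \emph{stationary} if the objective of (P) has a nonnegative derivative there in every feasible direction.

\begin{theorem}\label{thm:exact}
Suppose that Assumption~\ref{as:cost} holds and $d=0$. Then $F$ is strictly convex on the convex set $\{\bq\in\cO:\cE(\bq)\le\rho/(3\gamma K)\}$. In particular, suppose that $\lambda_i\ge\sigma m/n$ for some $\sigma>0$, all $i$ and all feasible prices, and that
\[
m\ge\frac{9\gamma^2K^2}{\sigma\rho^3}\,n^3 .
\]
Then \textup{(P)} has exactly one stationary price vector, and it is globally optimal.
\end{theorem}

In such markets, the stationary point sought by \citet{HT23} is the global optimum, whatever the convex cost is.

\subsection{Extension to Multi-period Pricing and Inventory Control}
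Because $G$ is jointly convex, Theorem~\ref{thm:convex} can be applied inside a Bellman recursion. Consider periods $t=1,\dots,T$ with discount factor $\beta\in(0,1)$ and new buyers in each period. In state $\bsig_t$, the seller picks $(\by_t,\bq_t)\in\cY\times\cQ$, collects the sales and pays $c(\bsig_t,\by_t,\bxi_t)$. The next state is $\bsig_{t+1}=\bsig_t+A\by_t-B\bxi_t$ for fixed matrices $A$ and $B$. Inventory with backlogging is an example.

Suppose that $c$ is $L$-Lipschitz in the state and satisfies Assumption~\ref{as:cost} with constant $K_1$, with $(\bsig,\by)$ in the role of $\by$. Put $K:=K_1+2\beta L\max_i\|B\be_i\|/(1-\beta)$ and $W_{T+1}:=0$. Let $G_t$ be the surrogate built from the cost
\[
c_t(\bsig,\by,\bz):=c(\bsig,\by,\bz)+\beta W_{t+1}(\bsig+A\by-B\bz),
\]
and let $W_t(\bsig):=\min_{(\by,\bq)\in\cY\times\cQ}G_t(\bsig,\by,\bq)$.

\begin{corollary}\label{cor:dp}
All $G_t$ and $W_t$ are convex. Consider the policy that minimizes $G_t(\bsig_t,\cdot,\cdot)$ in each period. Its expected discounted profit is at least that of any policy $\pi$ minus $\E^\pi\sum_t\beta^{t-1}\err(\bq_t)$.
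\end{corollary}

\section{Lower Bounds}
We call an instance \emph{simple} if it has the following properties:
\begin{itemize}
\item $S=1$, all price sensitivities equal $1$, and $\rho=1/3$;
\item $m/(4n)\le\lambda_i\le m/n$ for all $i$ and all feasible prices, and $\cY=[-1,1]^d$;
\item the cost is given explicitly as an affine function plus a sum of positive parts of affine functions, each involving at most three variables.
\end{itemize}
For simple instances with constant $K$, we have $\err(\bq)=O(\sqrt{n^3/m})$ on $\cQ$.

\begin{theorem}\label{thm:hard}
There are absolute constants $K$ and $c_0>0$ such that the following hold for simple instances that satisfy Assumption~\ref{as:cost} with this $K$.
\begin{enumerate}
\item[(a)] Fix a rational $\tau\in[1,3)$, and consider instances with $d=0$ and $m=\Theta(n^\tau)$. It is NP-hard to find a solution within $c_0\sqrt{n^3/m}$ of the optimal value. No randomized polynomial-time algorithm does so with probability $2/3$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
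\item[(b)] If $d>0$ is allowed, the same holds for every rational $\tau\ge1$.
\item[(c)] There are arbitrarily large instances with $d=0$ and $m=\Theta(n^3)$ that have a local minimizer whose value exceeds the optimal value by at least $c_0\sqrt{n^3/m}$.
\end{enumerate}
\end{theorem}

The construction uses resources that are filled mainly by one product and slightly by two others. The two minor users shift the free capacity by a fraction of a unit. Since demand is integer, the seller prefers a whole number of free units to a fractional one. This preference lets us encode \textsc{Max-Cut}.

\section{Conclusion}
We determined, up to constant factors, the additive error within which logit pricing with one price vector and a convex cost on realized demand can be solved in polynomial time. Dithering attains this error. Without other decisions, order $n^3$ buyers are sufficient, and in the worst case necessary, for all stationary points to be globally optimal.

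Two directions remain open. First, we have not optimized the dependence on $K$, $\gamma$ and $\rho$, and our constants are large when $\rho$ is small. We also do not know whether the factor $\log S$ is needed, and we have not tested the method numerically. Second, it would be useful to have comparable guarantees for costs with economies of scale.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:lp}}
\begin{proof}
For $\by\ge\bm0$, the inner problem is a linear program that is feasible ($\bu=\bm0$) and bounded below. Hence $c$ is finite, convex and polyhedral on $\{\by\ge\bm0\}\times\R^n$, so it is $L$-Lipschitz there for some $L$. The function $\inf_{\by'\ge\bm0}\{c(\by',\bz)+L\|\by-\by'\|\}$ is a convex Lipschitz extension. For fixed $\bu$ and $\by'$, all slopes in $z_i$ lie in $[-h_i^-,h_i^+]$. This property is preserved under finite-valued infima.
\end{proof}

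\subsection{Proof of Lemma~\ref{lem:rev}}
\begin{proof}
The second derivative of $q\log(q/q_0)$ along $(u,u_0)$ is $q(u/q-u_0/q_0)^2$, which gives the equality. Now use $\gamma_{si}\le\gamma$ and expand the squares. The cross terms of segment $s$ add up to $2u_{s0}^2/q_{s0}\ge0$, which gives the inequality.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dither}}
\begin{proof}
Let $U$ and $U'$ be uniform on $[0,1]$, with $J,U,U'$ independent. The left sides of \eqref{eq:id1} and \eqref{eq:id2} equal $\E\phi'(J+U)$ and $\E\phi''(J+U+U')$. So both sides of each identity integrate the same derivative of $\phi$ against a weight on $[-1,3]$, and it suffices to compare the weights.

Fix $u\in[0,1)$ and put $\bar u:=1-u$. We record the values of a weight at $u-1,u,u+1,u+2$ as the coefficients of $1,X,X^2,X^3$. Then $\Delta$ acts as multiplication by $X-1$. The densities of $J+U$ and $J+U+U'$ are the quadratic and cubic B-splines, which are recorded as
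\begin{align*}
P_2&=\tfrac12\big[u^2+(1+2u\bar u)X+\bar u^2X^2\big],\\
P_3&=\tfrac16\big[u^3+(1+3u+3u^2-3u^3)X+(1+3\bar u+3\bar u^2-3\bar u^3)X^2+\bar u^3X^3\big].
\end{align*}
At $J=u-1$, the density is $1-|J|=u$, and $1+\theta\Delta$ acts as $(u+(1+\bar u)X)/2$. At $J=u$, the density is $1-|J|=\bar u$, and $1+\theta\Delta$ acts as $(1+u+\bar uX)/2$. The two identities therefore read
\begin{align*}
P_2&=\tfrac u2\big(u+(1+\bar u)X\big)+\tfrac{\bar u}2X(1+u+\bar uX),\\
P_3&=\tfrac u4\big(u+(1+\bar u)X\big)^2+\tfrac{\bar u}4X(1+u+\bar uX)^2-\tfrac1{12}(X-1)^2(u^3+\bar u^3X).
\end{align*}
The first follows from $u+\bar u=1$. On the right side of the second, the constant term is $u^3/4-u^3/12=u^3/6$, and the coefficient of $X$ is
\[
\tfrac12u^2(2-u)+\tfrac14(1-u)(1+u)^2-\tfrac1{12}\big((1-u)^3-2u^3\big)=\tfrac16(1+3u+3u^2-3u^3).
\]
The other two coefficients follow from the symmetry $u\leftrightarrow\bar u$, $X^k\leftrightarrow X^{3-k}$.

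For the last claim, $\E J=0$ and $\E(J-s)_+=(1-s)^3/6$ for $s\in[0,1]$. Taylor's formula gives
\[
\E\phi(t+J)-\phi(t)=\tfrac16\int\phi''(s)\,(1-|s-t|)_+^3\,ds .
\]
The claim follows because $\sum_{t\in\Z}(1-|s-t|)_+^3\le1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:spread}}
\begin{proof}
We use a summation by parts in the style of the Stein--Chen method \citep{C75}. Put
\[
g(\bz):=\sum_{t\ge1}h(\bz-t\be_i)-\kappa/2,\qquad\bar h:=h-\kappa/2 .
\]
Then $\Delta_ig=h$ and $|g|,|\bar h|\le\kappa/2$. Let $\omega_b:=p_{bi}p_{b0}\le1/4$ and $\Omega:=\sum_b\omega_b$. Since $\Omega\ge\rho\lambda_i$, we have $(1+\Omega)^{-1/2}\le\mu_i$. Define
\[
A_b:=p_{b0}\one\{I_b=i\}-p_{bi}\one\{I_b=0\},\qquad A_b':=p_{bi}\big(p_{b0}-\one\{I_b=0\}\big).
\]
Both have mean zero and second moment at most $\omega_b$. For every $\bz\in\Z^n$,
\[
\E[A_b\,g(\bz+\be_{I_b})]=\omega_bh(\bz)=\E[p_{bi}\one\{I_b=0\}h(\bz+\be_{I_b})]=\E[(\omega_b-A_b')h(\bz+\be_{I_b})].
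\]
Since $\E A_b'=0$, this gives
\begin{equation}\label{eq:stein}
\omega_b\,\E h(\bz+\be_{I_b})=\E\big[A_b\,g(\bz+\be_{I_b})+A_b'\,\bar h(\bz+\be_{I_b})\big].
\end{equation}

\noindent\textbf{(a)} If $\Omega\le5/4$, then $h\le\kappa\le\frac32\kappa(1+\Omega)^{-1/2}$. Otherwise, apply \eqref{eq:stein} to each buyer in $\bxi^{-b}$, conditionally on the others, and sum. The Cauchy--Schwarz inequality gives $(\Omega-\omega_b)\E h(\bxi^{-b})\le\kappa\sqrt{\Omega-\omega_b}$. Hence
\[
\E h(\bxi^{-b})\le\kappa(\Omega-\tfrac14)^{-1/2}\le\tfrac32\kappa(1+\Omega)^{-1/2}.
\]
To bound $\E h(\bxi)$, condition on $I_b$ and apply this to a translate of $h$.

\noindent\textbf{(b)} Let $B_b:=\sum_{j=1}^nv_{bj}\big(\one\{I_b=j\}/p_{bj}-\one\{I_b=0\}/p_{b0}\big)$. Then $\E B_b=0$ and $\E[B_b\phi(\bz+\be_{I_b})]=D_b\phi(\bz)$ for every $\phi$. The sum to be bounded is therefore
\[
\Sigma:=\sum_{b\ne b'}\E[B_bB_{b'}h(\bxi)].
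\]
By the Cauchy--Schwarz inequality, $(\sum_jv_{bj})^2\le(1-p_{b0})\sum_jv_{bj}^2/p_{bj}$. Hence
\[
\sum_b\E B_b^2=\sum_b\Big[\sum_j\frac{v_{bj}^2}{p_{bj}}+\frac{(\sum_jv_{bj})^2}{p_{b0}}\Big]\le\frac Q\rho .
\]
We may replace $h$ by $\bar h$ in $\Sigma$, and $\E(\sum_{b\ne b'}B_bB_{b'})^2\le2(Q/\rho)^2$. Thus $|\Sigma|\le\kappa Q/(\sqrt2\rho)$, which proves (b) when $\Omega\le4$.

Let $\Omega>4$. For each pair $(b,b')$, apply \eqref{eq:stein} to every third buyer $b''$, conditionally on all other buyers, and sum over $b''$. This gives $\Sigma=\E[Yg(\bxi)+Y'\bar h(\bxi)]$, where
\[
Y:=\sum_{b,b',b''\text{ distinct}}\frac{B_bB_{b'}A_{b''}}{\Omega-\omega_b-\omega_{b'}}
\]
and $Y'$ is defined in the same way with $A'_{b''}$. Terms with different sets $\{b,b',b''\}$ are orthogonal, and each set occurs in six orders. Therefore
\[
\E Y^2\le6\sum_{b\ne b'}\frac{\E B_b^2\;\E B_{b'}^2}{\Omega-\omega_b-\omega_{b'}}\le\frac{6(Q/\rho)^2}{\Omega-1/2}\le\frac{9(Q/\rho)^2}{1+\Omega},
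\]
and the same bound holds for $Y'$. Hence $|\Sigma|\le\frac\kappa2(\E|Y|+\E|Y'|)\le3\kappa\mu_iQ/\rho$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:curv}}
\begin{proof}
We omit the argument $\by$. We write $\partial_{\bw}$ for the derivative in $\by$ along $\bw$, and $\partial_i$ for the derivative in $z_i$. By \eqref{eq:deriv},
\begin{equation}\label{eq:phi2}
\Phi''=\E\,\partial_{\bw}^2c(\bxi+\bJ)+2\sum_b\E D_b\partial_{\bw}c(\bxi^{-b}+\bJ)+\sum_{b\ne b'}\E D_bD_{b'}c(\bxi^{-bb'}+\bJ).
\end{equation}
For $\bz\in\Z^n$, define
\[
h_i(\bz):=\E\,\partial_i^2c(\bz+\bJ),\qquad\tilde h_i(\bz):=\E\big[(1-|J_i|)^2\partial_i^2c(\bz+\bJ)\big].
\]
The integer translates of the density of $J_i$ sum to $1$, and $\int\partial_i^2c\,dz_i\le K$ by Assumption~\ref{as:cost}. Hence $h_i$ is $(i,K)$-summable. So is $\tilde h_i$, because $0\le\tilde h_i\le h_i$.

\paragraph{Step 1: a random direction.}
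Let $\theta_i:=(1-J_i)/2\in[0,1]$, and define $\bV_b\in\R^n$ by
\[
V_{bi}:=v_{bi}\Big((1-\theta_i)\frac{\one\{I_b=0\}}{p_{b0}}+\theta_i\frac{\one\{I_b=i\}}{p_{bi}}\Big).
\]
For fixed $\bJ$, averaging over $I_b$ gives
\begin{equation}\label{eq:V}
\E_{I_b}[V_{bi}\,\phi(\bz+\be_{I_b})]=v_{bi}(1+\theta_i\Delta_i)\phi(\bz).
\end{equation}
Let $H$ be the Hessian of $c$ at $(\by,\bxi+\bJ)$, viewed as a bilinear form on $\R^d\times\R^n$. We regard $\bw$ and $\bV_b$ as elements of this space. By \eqref{eq:V} and \eqref{eq:id1},
\[
\E H[\bw,\bV_b]=\sum_iv_{bi}\,\E(1+\theta_i\Delta_i)\partial_i\partial_{\bw}c(\bxi^{-b}+\bJ)=\E D_b\partial_{\bw}c(\bxi^{-b}+\bJ).
\]
For $b\ne b'$, two applications of \eqref{eq:V} give
\begin{align*}
\E H[\bV_b,\bV_{b'}]&=\sum_{i,j}v_{bi}v_{b'j}\,\E(1+\theta_i\Delta_i)(1+\theta_j\Delta_j)\partial_i\partial_jc(\bxi^{-bb'}+\bJ)\\
&=\E D_bD_{b'}c(\bxi^{-bb'}+\bJ)+\frac1{12}\sum_iv_{bi}v_{b'i}\,\E\Delta_i^2\tilde h_i(\bxi^{-bb'}).
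\end{align*}
For the terms with $i\ne j$, the second equality uses \eqref{eq:id1} in each of the independent variables $J_i$ and $J_j$. For the terms with $i=j$, it uses \eqref{eq:id2}. Put $\bV:=\bw+\sum_b\bV_b$. Substituting into \eqref{eq:phi2}, we obtain
\begin{equation}\label{eq:key}
\Phi''=\E H[\bV,\bV]-\sum_b\E H[\bV_b,\bV_b]-\frac1{12}\sum_i\sum_{b\ne b'}v_{bi}v_{b'i}\,\E\Delta_i^2\tilde h_i(\bxi^{-bb'}).
\end{equation}
The first term is nonnegative because $c$ is convex.

\paragraph{Step 2: the second term of \eqref{eq:key}.}
Write $H_{ii}:=\partial_i^2c(\bxi+\bJ)$. On the event $I_b=i\ne0$, we have $H[\bV_b,\bV_b]\le v_{bi}^2H_{ii}/p_{bi}^2$. On the event $I_b=0$, positive semidefiniteness and the Cauchy--Schwarz inequality give
\[
H[\bV_b,\bV_b]\le\frac1{p_{b0}^2}\Big(\sum_i|v_{bi}|\sqrt{H_{ii}}\Big)^2\le\frac{1-p_{b0}}{p_{b0}^2}\sum_i\frac{v_{bi}^2}{p_{bi}}H_{ii}.
\]
By Lemma~\ref{lem:spread}(a),
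\[
\E H[\bV_b,\bV_b]\le\sum_i\frac{v_{bi}^2}{p_{bi}}\Big(\E h_i(\bxi^{-b}+\be_i)+\frac{1-p_{b0}}{p_{b0}}\E h_i(\bxi^{-b})\Big)\le\frac{3K}{2\rho}\sum_i\mu_i\frac{v_{bi}^2}{p_{bi}}.
\]
The sum over $b$ is at most $\frac{3K}{2\rho}\sum_i\mu_iQ_i$.

\paragraph{Step 3: the third term of \eqref{eq:key}.}
For each $i$, apply Lemma~\ref{lem:spread}(b) to $\tilde h_i$ and to the direction that keeps only the entries $u_{si}$ of product $i$. For this direction, $D_b=v_{bi}\Delta_i$ and $Q=Q_i$. So the third term is at most $\frac K{4\rho}\sum_i\mu_iQ_i$ in absolute value. The lemma follows from $\frac32+\frac14\le2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}
\begin{proof}
Convolution with a smooth, compactly supported probability density preserves Assumption~\ref{as:cost}. As the support shrinks, the smoothed costs converge to $c$ uniformly on compact sets. Since $\bxi+\bJ$ is bounded, $F$ and $G$ converge pointwise. We may therefore assume that $c$ is smooth.

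\paragraph{The penalty.}
The expression in brackets in \eqref{eq:psi} equals
\[
\sum_sq_{si}\log\frac{q_{si}}{\lambda_i}+\chi(\lambda_i)+(2\Lambda-\lambda_i)\log S,\qquad\chi(t):=\Big(t\log\frac t\Lambda+\Lambda-t\Big)\one\{t\le\Lambda\}.
\]
The first sum is convex, by joint convexity of $q\log(q/\lambda)$, and it lies in $[-\lambda_i\log S,0]$. The function $\chi$ is convex with values in $[0,\Lambda]$. Hence $\Psi_i$ is convex, is at most $\frac{2K\Lambda}\rho(1+2\log S)$, and vanishes when $\lambda_i\ge2\Lambda$. When $\lambda_i<\Lambda$, the bracket is nonnegative and equals $\sum_sq_{si}\log q_{si}$ plus an affine function. In that region, $\Psi_i''=\frac{2K}\rho Q_i$.

\paragraph{Convexity.}
Restrict $G$ to a segment and take second derivatives in the sense of distributions. By the previous paragraph, $\Psi_i''\ge\frac{2K}\rho Q_i\one\{\lambda_i<\Lambda\}$ as measures. With Lemmas~\ref{lem:rev} and~\ref{lem:curv},
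\[
G''\ge\sum_iQ_i\Big(\frac1\gamma+\frac{2K}\rho\one\{\lambda_i<\Lambda\}-\frac{2K}\rho\mu_i\Big).
\]
If $\lambda_i<\Lambda$, the $i$-th term is nonnegative because $\mu_i\le1$. Otherwise it is nonnegative because $\mu_i\le(\rho\Lambda)^{-1/2}=\rho/(2\gamma K)$. Since $G$ is continuous, it is convex.

\paragraph{The error.}
For $\bz\in\Z^n$, put
\[
d_i(\bz):=\E\,c\Big(\by,\bz+\sum_{j\le i}J_j\be_j\Big)-\E\,c\Big(\by,\bz+\sum_{j<i}J_j\be_j\Big).
\]
Apply the last claim of Lemma~\ref{lem:dither} conditionally on $J_1,\dots,J_{i-1}$. It shows that $d_i$ is $(i,K/6)$-summable. By telescoping,
\begin{equation}\label{eq:tele}
\Phi(\by,\bq)-\E[c(\by,\bxi)]=\sum_i\E d_i(\bxi).
\end{equation}
By Lemma~\ref{lem:spread}(a), this lies in $[0,\frac K4\cE(\bq)]$. Adding the bounds on $\Psi_i$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}
\begin{proof}
We have $\Phi(\by,\bq)=\sum_{\bz}\Pr_{\bq}(\bxi=\bz)\,\E c(\by,\bz+\bJ)$. This is a finite sum of products of a polynomial in $\bq$ and a convex function of $\by$. Its one-sided derivative in a direction $(\bw,\bu)$ is therefore the sum of its derivatives in the directions $(\bw,\bm0)$ and $(\bm0,\bu)$. Condition on the current iterate. The first of these derivatives is at least $\E[\bg^y]^\top\bw$. By \eqref{eq:deriv} and the symmetry of buyers within a segment, the second equals $\E[\bg^q-\bg^0]^\top\bu$. So every directional derivative of $G$ is at least $\E[\bg^y]^\top\bw+\E[\bg^q]^\top\bu$. Since $G$ is convex, $\E[(\bg^y,\bg^q)]$ is a subgradient of $G$.

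Next we bound the norm. Both $\|\bg^y\|$ and each cost difference in Algorithm~\ref{alg} are at most $L$ in absolute value. Moreover,
\[
\Big|\frac{\partial R}{\partial q_{si}}\Big|=\Big|x_{si}-\frac1{\gamma_{si}}-\sum_j\frac{q_{sj}}{\gamma_{sj}q_{s0}}\Big|\le|x_{si}|+\frac1{\rho\min_{j}\gamma_{sj}}.
\]
The derivative in $q_{si}$ of the bracket in \eqref{eq:psi} is $\log(q_{si}/\max\{\lambda_i,\Lambda\})-\log S$, and $q_{si}\ge q_{\min}$ on $\cQ$. Hence $\|(\bg^y,\bg^q)\|\le\Gamma$.

We now use the standard bound for projected stochastic subgradient descent \citep{NJLS09}. For a convex function on a set of diameter $D$, unbiased subgradients of norm at most $\Gamma$, and stepsize $D/(\Gamma\sqrt T)$, the average of $T$ iterates has expected suboptimality at most $\Gamma D/\sqrt T$. With Theorem~\ref{thm:convex},
\[
\E F(\bar\by,\bar\bq)\le\E G(\bar\by,\bar\bq)\le G(\by^*,\bq^*)+\frac{\Gamma D}{\sqrt T}\le F(\by^*,\bq^*)+\err(\bq^*)+\frac{\Gamma D}{\sqrt T}.\qedhere
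\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\begin{proof}
The set is convex because $\cE$ is convex. Let $c$ be smooth. By \eqref{eq:tele}, $F=\Phi-R-\sum_i\E d_i(\bxi)$. By \eqref{eq:deriv} and Lemma~\ref{lem:spread}(b), $|(\E d_i(\bxi))''|\le K\mu_iQ/(2\rho)$. Lemmas~\ref{lem:rev} and~\ref{lem:curv} then give, on the stated set,
\[
F''\ge\Big(\frac1\gamma-\frac{5K}{2\rho}\cE(\bq)\Big)Q\ge\frac Q{6\gamma}.
\]
The quantity $F''$ depends continuously on finitely many values of $c$. By smoothing, the bound extends to every $c$ that satisfies Assumption~\ref{as:cost}.

Under the additional hypotheses, $\cE(\bq)\le\sqrt{n^3/(\rho\sigma m)}\le\rho/(3\gamma K)$ on $\cQ$. Let $\bx(\bq)$ be stationary and let $\bq'\in\cQ$. The segment from $\bq$ to $\bq'$ is mapped by \eqref{eq:price} to a smooth curve in the price box, whose initial velocity is a feasible direction. Hence $\nabla F(\bq)^\top(\bq'-\bq)\ge0$. So $\bq$ is the unique minimizer of the strictly convex function $F$ on $\cQ$. Conversely, the minimizer is stationary.
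\end{proof}

\subsection{Proof of Corollary~\ref{cor:dp}}
\begin{proof}
Suppose that $W_{t+1}$ is convex and $L/(1-\beta)$-Lipschitz, as is true for $t=T$. Then $c_t$ satisfies Assumption~\ref{as:cost} with constant $K$, so $G_t$ is convex by Theorem~\ref{thm:convex}. It is Lipschitz in $\bsig$ with constant $L+\beta L/(1-\beta)=L/(1-\beta)$. Minimizing over the fixed compact convex set $\cY\times\cQ$ preserves both properties, which completes the induction.

Let $F_t(\bsig,\by,\bq):=\E c_t(\bsig,\by,\bxi)-R(\bq)$. By Theorem~\ref{thm:convex}, $F_t\le W_t(\bsig)$ at a minimizer of $G_t(\bsig,\cdot,\cdot)$. Also, $W_t(\bsig)\le F_t(\bsig,\by,\bq)+\err(\bq)$ for every action. Multiply by $\beta^{t-1}$ and sum over $t$, using the first inequality along our policy and the second along $\pi$. Our expected discounted net cost is then at most $W_1(\bsig_1)$. In turn, $W_1(\bsig_1)$ is at most the expected discounted net cost of $\pi$ plus $\E^\pi\sum_t\beta^{t-1}\err(\bq_t)$.
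\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
\begin{proof}
We use the following result of \citet{BK99}. There is $\delta_0>0$ such that, in $3$-regular graphs, it is NP-hard to find a cut whose size is at least $1-\delta_0$ times the maximum. Fix $\delta:=\min\{\delta_0/6,1/100\}$. Let $(V,E)$ be a $3$-regular graph with arbitrarily oriented edges. For $\bzeta\in[-1,1]^V$, put
\[
\cut(\bzeta):=\tfrac14\sum_{(u,v)\in E}(\zeta_u-\zeta_v)^2 .
\]

\paragraph{Step 1: the instance.}
We will choose large integer constants $r$, $K$ and $\ell_0$, in this order. For an integer $\ell\ge\ell_0$, put $N:=\ell^2$, $M:=r\ell$ and $\eta:=r/\ell$. Below, $o(\cdot)$ refers to $\ell\to\infty$ with $r$ and $K$ fixed, uniformly in the graph and in feasible prices. The constants in $O(\cdot)$ are absolute once $\ell$ is large.

Create one product for each vertex and $M$ products for each edge, so that $n=|V|+M|E|\le2M|E|$. There are $m:=2nN$ buyers. Each chooses product $i$ with probability $e^{2-x_i}/(n+\sum_je^{2-x_j})$, where $\bx\in[2-\eta,2+\eta]^n$. Thus
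\begin{equation}\label{eq:lam}
\lambda_i=N(1+O(\eta))\,e^{2-x_i},
\end{equation}
with the same factor $1+O(\eta)$ for all $i$. The no-purchase probability is $1/2+O(\eta)$.

Let $X_t\sim\Bin(m,(N+t)/m)$, and define
\[
f(t):=\E(X_t-N-\tfrac12)_+,\qquad P(t):=\Pr(X_t>N).
\]
For an edge $e=(u,v)$, put $Z_e(\bz):=(z_u-z_v)/(8M)$. The cost is
\begin{equation}\label{eq:gadget}
c(\bz):=K\sum_{e\in E}\ \sum_{j\text{ of }e}\Big[\big(z_j-N-\tfrac12-Z_e(\bz)\big)_+-f(0)-f'(0)(z_j-N)+P(0)Z_e(\bz)\Big],
\end{equation}
where $j$ runs over the $M$ products of $e$. This cost is convex. Its slopes vary by $K$ along an edge product and by at most $3M\cdot K/(8M)$ along a vertex product. The numbers $f(0)$, $f'(0)$ and $P(0)$ are rational and computable in time polynomial in $m$. So for large $\ell$ the instance is simple and satisfies Assumption~\ref{as:cost}.

We write $F(\bx)$ for the objective as a function of prices, and we put $\zeta_u(\bx):=(2-x_u)/\eta\in[-1,1]$ for $u\in V$. Since $N\eta=M$, equation~\eqref{eq:lam} gives
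\begin{equation}\label{eq:s}
s_e:=\E Z_e(\bxi)=\frac{\lambda_u-\lambda_v}{8M}=\frac{\zeta_u(\bx)-\zeta_v(\bx)}8+o(1).
\end{equation}
When all prices equal $2$, every $\lambda_i$ equals $N$ and every marginal revenue is $2-1-1=0$. By concavity, the revenue $R^\circ$ at this point is the maximum revenue.

\paragraph{Step 2: one term of the cost.}
Put $\nu:=(2\pi N(1-\frac1{2n}))^{-1/2}$. By \eqref{eq:deriv}, with $p=(N+t)/m$,
\[
P'(t)=\Pr(\Bin(m-1,p)=N),\qquad f''(t)=\tfrac{m-1}{2m}\Pr\big(\Bin(m-2,p)\in\{N-1,N\}\big).
\]
By Stirling's formula, both equal $\nu(1+o(1))$, uniformly for $|t|\le1$. For $|s|\le1/2$, define
\[
g_s(t):=f(t)-f(0)-f'(0)t-s\,(P(t)-P(0)).
\]
Then $g_s(t)=\nu(t^2/2-st+o(1))$ for $|t|\le1$. In particular, $g_s(\pm1)>g_s(s)$ for large $\ell$. Since $X_t$ is an integer, $f(t)-sP(t)=\E(X_t-N-\frac12-s)_+$. By \eqref{eq:deriv}, this is convex in $t$, and hence so is $g_s$. Its minimum therefore lies in $[-1,1]$, and
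\begin{equation}\label{eq:g}
\min_tg_s(t)=-\nu(s^2/2+o(1)),\qquad g_s(s)=-\nu(s^2/2+o(1)).
\end{equation}

Fix a product $j$ of an edge $e=(u,v)$, and write $Z:=Z_e(\bxi)$. Checking the two signs of $\xi_j-N-\frac12$ shows that
\[
(\xi_j-N-\tfrac12-Z)_+=(\xi_j-N-\tfrac12)_+-Z\,\one\{\xi_j>N\}+Y_j,\qquad0\le Y_j\le\big(|Z|-|\xi_j-N-\tfrac12|\big)_+ .
\]
For multinomial demand, $\E[Z\mid\xi_j]=s_e(m-\xi_j)/(m-\lambda_j)$. Hence $\E[Z\one\{\xi_j>N\}]$ differs from $s_eP(\lambda_j-N)$ by $O(\sqrt N/m)=O(\nu/n)=o(\nu)$. The bracket in \eqref{eq:gadget} therefore has expectation
\begin{equation}\label{eq:term}
g_{s_e}(\lambda_j-N)+\E Y_j+o(\nu).
\end{equation}

\paragraph{Step 3: good prices give a large cut.}
Put $\Upsilon:=KM\nu/32$, which is of order $Kr$. Combine \eqref{eq:s}, \eqref{eq:g} and \eqref{eq:term} with $Y_j\ge0$ and $R\le R^\circ$. For large $\ell$, every feasible $\bx$ satisfies
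\begin{equation}\label{eq:sound}
F(\bx)+R^\circ\ge-\Upsilon\big(\cut(\bzeta(\bx))+\delta|E|\big).
\end{equation}

\paragraph{Step 4: a large cut gives good prices.}
Given $\bzeta^*\in\{-1,1\}^V$, set $\lambda_u:=N+(M-\sqrt M)\zeta_u^*$ for each vertex $u$. This determines $s_e$, and $|s_e|\le1/4$. Set $\lambda_j:=N+s_e$ for each product $j$ of $e$. Then $\lambda_0:=m-\sum_i\lambda_i$ satisfies $|\lambda_0-nN|\le M|V|+n/4\le n$. The prices are given by $2-x_i=\log(n\lambda_i/\lambda_0)$. This is $O(1/N)$ for an edge product, and it is $\eta(1-M^{-1/2})\zeta_u^*+O(\eta^2)$ for a vertex $u$. Since $\eta=o(M^{-1/2})$, these prices are feasible for large $\ell$, and $\|\bzeta(\bx)-\bzeta^*\|_\infty=o(1)$.

By Taylor's formula and the equality in Lemma~\ref{lem:rev},
\[
R^\circ-R=O\Big(\frac1N\sum_i(\lambda_i-N)^2\Big)=O(r^2|E|).
\]

To bound $\E Y_j$, condition on $(\xi_u,\xi_v)$. If $\xi_u+\xi_v\le m/2$, then $\xi_j$ is binomial with variance at least $N/4$, so its point probabilities are $O(\nu)$. Moreover,
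\[
\sum_{t\in\Z+1/2}(|Z|-|t|)_+\le Z^2\,\one\{|Z|>\tfrac12\}\le4(Z-s_e)^2 .
\]
The first inequality holds because, on each interval between consecutive integers, the summand is convex and so its midpoint value is at most its integral. The second uses $|s_e|\le1/4$. The variance of $Z$ is at most $(\lambda_u+\lambda_v)/(64M^2)=O(r^{-2})$. The event $\xi_u+\xi_v>m/2$ has probability exponentially small in $m$ by Hoeffding's inequality, and $Y_j\le m$. Hence $\E Y_j=O(\nu/r^2)+o(\nu)$.

With \eqref{eq:g} and \eqref{eq:term}, we obtain
\[
F(\bx)+R^\circ\le-\Upsilon\cut(\bzeta^*)+\Upsilon|E|\big(O(r^{-2})+O(r/K)+o(1)\big).
\]
We now fix $r$, then $K$, then $\ell_0$, so large that \eqref{eq:sound} holds and
\begin{equation}\label{eq:complete}
F(\bx)+R^\circ\le-\Upsilon\big(\cut(\bzeta^*)-\delta|E|\big),\qquad\|\bzeta(\bx)-\bzeta^*\|_\infty\le\tfrac12 .
\end{equation}
From $M|E|\ge n/2$, $\nu\ge(2\pi N)^{-1/2}$ and $m=2nN$, we get $\Upsilon|E|\ge\frac K{120}\sqrt{n^3/m}$. We set $c_0:=\delta K/120$, so that $c_0\sqrt{n^3/m}\le\delta\Upsilon|E|$.

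\paragraph{Step 5: part (a).}
Take $\ell:=\max\{\ell_0,\lceil|V|^{(\tau-1)/(3-\tau)}\rceil\}$. Then $n=\Theta(|V|\ell)$ and $m=2n\ell^2=\Theta(n^\tau)$, and the instance has size polynomial in $|V|$. Let $\mathrm{OPT}\ge|E|/2$ be the size of a maximum cut. If $F(\bx)\le\min F+c_0\sqrt{n^3/m}$, then \eqref{eq:sound} and \eqref{eq:complete} give
\[
\cut(\bzeta(\bx))\ge\mathrm{OPT}-3\delta|E|\ge(1-\delta_0)\mathrm{OPT}.
\]
The function $\cut$ is convex. So we can move the coordinates of $\bzeta(\bx)$ to $\pm1$ one at a time without decreasing it. This yields a cut of size at least $(1-\delta_0)\mathrm{OPT}$.

\paragraph{Step 6: part (b).}
Delete the vertex products and take $M:=1$, so that $n=|E|$. Keep $N=\ell^2$, $m=2nN$ and $\eta=r/\ell$. Let $\cY:=[-1,1]^V$, and replace $Z_e(\bz)$ in \eqref{eq:gadget} by $s_e:=(y_u-y_v)/8$. Now $Z=s_e$ is deterministic and $|Z|\le1/4$, so the bracket in \eqref{eq:gadget} has expectation exactly $g_{s_e}(\lambda_j-N)$. By \eqref{eq:g}, inequality \eqref{eq:sound} holds with $\by$ in place of $\bzeta(\bx)$ and with $\Upsilon=K\nu/32$. For \eqref{eq:complete}, take $\by=\bzeta^*$ and $\lambda_j=N+s_e$. These prices are feasible as before, and the lost revenue is $O(n/N)=o(\Upsilon|E|)$. After enlarging $\ell_0$, Step~5 applies with $\ell:=\max\{\ell_0,\lceil n^{(\tau-1)/2}\rceil\}$.

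\paragraph{Step 7: part (c).}
Use the instance of Step~1 for the complete graph on four vertices, with any $\ell\ge\ell_0$. Then $n=4+6r\ell$ and $m=\Theta(n^3)$. The maximum cut has size $4$, while $\bzeta^\circ:=(1,-1,-1,-1)$ has $\cut(\bzeta^\circ)=3$. Let $\bzeta\in[-1,1]^4$, let $t_u:=|\zeta_u-\zeta_u^\circ|$, and suppose that $\bar t:=\max_ut_u\le1/2$. Then
\[
\cut(\bzeta)=\tfrac14\sum_{v=2}^4(2-t_1-t_v)^2+\tfrac14\sum_{2\le v<v'\le4}(t_v-t_{v'})^2\le3-\tfrac34\bar t+\tfrac12\bar t^{\,2}\le3-\tfrac12\bar t .
\]
Let $\bx^\circ$ minimize $F$ over the feasible prices with $\|\bzeta(\bx)-\bzeta^\circ\|_\infty\le1/2$. By \eqref{eq:sound} and \eqref{eq:complete}, $\cut(\bzeta(\bx^\circ))\ge3-12\delta$. Hence $\|\bzeta(\bx^\circ)-\bzeta^\circ\|_\infty\le24\delta<1/2$, so $\bx^\circ$ is a local minimizer of (P). Finally, $\cut(\bzeta(\bx^\circ))\le3$, and the same two inequalities give
\[
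F(\bx^\circ)-\min F\ge\Upsilon(1-12\delta)\ge\delta\Upsilon|E|\ge c_0\sqrt{n^3/m}.\qedhere
\]
\end{proof}

\end{document}
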